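# A short proof of root-$n$ normality in sample selection models with no excluded variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Economic outcomes are often recorded only for units that select into the sample. Kim and Lee (2026) estimate such models without an exclusion restriction, by regressing the outcome on the covariates and a spline in the estimated selection probability. Their main limit theorem says that this estimator is $\sqrt n$-consistent and asymptotically normal when both sieves grow and both stages use the same data. We give a short proof at full strength. One identity for projection matrices handles the first stage. One exponential moment and a union bound handle the generated regressor. The proof needs fewer assumptions than the original, and it does not require the second stage to be undersmoothed. It also covers their efficient weighted estimator.

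**Keywords:** sample selection, generated regressor, series estimation.

## 1 Introduction

Wages are observed only for people who work, and a regression on that subsample confounds the wage equation with the decision to participate. Heckman (1979) corrected for this under joint normality. The semiparametric corrections that followed (Ahn and Powell, 1993; Newey, 2009) are usually applied with a variable that shifts participation but not the outcome. When none is available, one can report bounds (Lee, 2009; Honoré and Hu, 2020) or exploit nonlinearity of the selection probability (Escanciano et al., 2016; Pan and Zhang, 2024). Kim and Lee (2026), KL henceforth, take the second route with an estimator that consists of two least squares regressions. This paper gives an elementary proof of their main limit theorem, which is Propositions 3.1 and 3.2 of their July 2026 version taken together.

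The theorem is difficult because the second regression is run on functions of a probability fitted to the same observations. KL deal with this in five lemmas. Their tools include Rudelson's law of large numbers, the matrix Bernstein inequality, bracketing entropy of Hölder balls, Talagrand's inequality, Lebesgue constants of spline projections, and three simultaneous nets.

Nearby results do not contain the theorem. Newey (2009) has a finite-dimensional first stage. Pan and Zhang (2024) study a different, cross-fitted estimator. Kim (2026) allows several selection categories and needs no counterpart of Assumption 4(i) below, but asks more of the first stage. With $J_n$ knots and first-stage rate $\rho_n$, condition (3.6) of that paper requires $\sqrt n J_n\rho_n^2\to0$, whereas KL require $\sqrt n\rho_n^2\to0$.

Our proof bounds projections instead of regression coefficients. For a fixed candidate probability $p$, condition on the values of $p(X_i)$ and on who is selected. The second-stage projection is then nonrandom, and its effect on independent bounded noise is controlled by its rank alone. Rounding the fitted probability to a finite set transfers this bound to the estimator. No Gram matrix has to converge, and none of the tools listed above is needed beyond a single net.

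The ingredients have earlier sources. The use of idempotence and traces comes from Donald and Newey (1994); see also Cattaneo et al. (2018) and Newey and Robins (2018). The product of approximation errors goes back to Newey (1994). The Gaussian integral in Lemma B.2 is that of Hsu et al. (2012). Working uniformly over first-stage fits is standard for generated regressors (Mammen et al., 2012), and KL already use a net of such fits. Our contribution is the conditioning argument just described and the short proof that results.

Section 2 recalls the model and its identification. Section 3 states the limit theorems, and Section 4 concludes. All proofs are in the Appendix.

## 2 The semiparametric selection model

We observe a selection indicator $D$, covariates $X\in\mathbb R^d$ with support $\mathcal X$, and an outcome $Y$ that is set to zero when $D=0$. With $p_0(x):=P[D=1\mid X=x]$, the model is

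$$E[Y\mid X,D=1]=X^\top\beta_0+\lambda_0(p_0(X)).\tag{2.1}$$

Identification of $\beta_0$ means that an identity

$$c^\top x=\ell(p_0(x))\quad\text{on }\mathcal X,\tag{2.2}$$

in which $\ell$ is a difference of two candidates for $\lambda_0$, forces $c=0$. Once $\beta_0$ is known, (2.1) determines $\lambda_0$ on the range of $p_0$. For completeness we record KL's three identification criteria. The argument is essentially theirs, and the limit theory does not rely on it. Write $e_j$ for the $j$th unit vector.

**Assumption 1.** (i) No affine hyperplane contains $\mathcal X$. (ii) At almost every $x$, the coordinate $x_1$ can be varied within $\mathcal X$ and $\partial_1p_0(x)\ne0$. (iii) The support of $p_0(X)$ is an interval, and candidates for $\lambda_0$ are continuously differentiable.

**Proposition 1 (Identification).** *The coefficient $\beta_0$ is identified in each of the following cases.*

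*(a) $d=1$, and two distinct support points have the same value of $p_0$.*

*(b) Assumption 1 holds, and the vectors $(\partial_1p_0,\partial_2p_0)$ are linearly independent at two points around which $(x_1,x_2)$ can be varied within $\mathcal X$.*

*(c) Assumption 1 holds, and for some $j\neq1$ and $t\ne t'$, each of $e_j+te_1$ and $e_j+t'e_1$ is the difference of two support points with the same value of $p_0$.*

KL impose Assumption 1(iii) only when they turn to estimation, but identification also needs a condition of this kind. Take $(X_1,X_2)$ uniform on $[1,2]^2$, an independent binary $X_3$, and $p_0(x)=(x_1x_2+4x_3)/10$. The hypotheses of their Proposition 2.2 hold. Yet $X_3$ is a smooth function of $p_0(X)$, so its coefficient is not identified. Pan and Zhang (2024) exclude such cases by an overlap condition.

## 3 The estimators

Let $\Psi_L$ be a nonrandom $L$-dimensional space of functions on $\mathcal X$. Let $\mathcal S_K$ be a $K$-dimensional space of cubic splines on $[0,1]$ with nonrandom knots. (A fixed compact subinterval containing a neighbourhood of the support of $p_0(X)$ would serve equally well.) Both dimensions may grow with $n$. KL's estimator has two steps.

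**Step 1.** Regress $D$ on $\Psi_L$ by least squares in the full sample, obtaining $\hat p\in\Psi_L$.

**Step 2.** In the selected sample, regress $Y$ on $X$ and $\{g(\hat p(X)):g\in\mathcal S_K\}$. The coefficient on $X$ is $\hat\beta$.

We identify a function of one observation with the vector of its $n$ sample values, and multiply such vectors entrywise. Thus $g(\hat p)$ has entries $g(\hat p(X_i))$. Write

$$\langle f,g\rangle:=\frac1n\sum_{i=1}^nf_ig_i,\qquad \|f\|_n^2:=\frac1n\sum_{i=1}^n|f_i|^2,$$

where $|\cdot|$ is the Euclidean norm. The Lipschitz constant of $g$ is $\operatorname{Lip}(g)$, and "w.p.a.1" means with probability approaching one.

For a function $p$ on $\mathcal X$, let $h_p(t):=E[X\mid p(X)=t,D=1]$, and put $h_0:=h_{p_0}$. Define

$$\varepsilon:=D\{Y-X^\top\beta_0-\lambda_0(p_0)\},\qquad U:=D-p_0,\qquad v:=X-h_0(p_0),$$

$$z:=Dv,\qquad A:=E[zz^\top],\qquad \alpha_0:=p_0\lambda_0'(p_0)v.$$

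Then $E[\varepsilon\mid X,D]=0$ and $E[U\mid X]=0$. Let $\Delta_p$ and $\Delta_\alpha$ be the $L^2$ distances of $p_0$ and $\alpha_0$ from $\Psi_L$, approximating $\alpha_0$ coordinate by coordinate.

**Assumption 2 (Sampling).** The data are i.i.d., $X$ and $E[\varepsilon^2\mid X,D]$ are bounded, and $A$ is nonsingular.

**Assumption 3 (Sieves).**

(i) $\lambda_0'$ and $h_0$ are Lipschitz on $[0,1]$.

(ii) There are $s_\lambda\in\mathcal S_K$ and $s_h\in\mathcal S_K^d$ with $\|\lambda_0-s_\lambda\|_\infty+\|h_0-s_h\|_\infty=o(n^{-1/4})$.

(iii) $\Delta_p=o(n^{-1/4})$, $\Delta_\alpha\to0$ and $\sqrt n\,\Delta_p\Delta_\alpha\to0$.

(iv) $K+L\log n=O(\sqrt n)$.

**Assumption 4 (Stability).**

(i) There are nonrandom sets $\mathcal C_n\subset\Psi_L$ of $[0,1]$-valued functions such that $\hat p\in\mathcal C_n$ w.p.a.1 and
$$\sup_{p\in\mathcal C_n}E\big[D\,|h_p(p(X))-h_0(p_0(X))|^2\big]=O(n^{-1/2}).$$

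(ii) For some fixed $a>0$, w.p.a.1, $\operatorname{Lip}(g)\le n^a\|Dg(\hat p)\|_n$ for all $g\in\mathcal S_K$.

Assumption 4(i) is the part of KL's conditional-mean stability condition that we use. Assumption 4(ii) weakens their lower bound on the second-stage Gram matrix, since it allows the smallest eigenvalue to decay polynomially.

**Proposition 2 (Asymptotic normality).** *Under (2.1) and Assumptions 2–4,*

$$\sqrt n(\hat\beta-\beta_0)=A^{-1}\frac1{\sqrt n}\sum_{i=1}^n\{z_i\varepsilon_i-\alpha_0(X_i)U_i\}+o_p(1)\ \to_d\ N\big(0,\,A^{-1}(\Omega+\Omega_\chi)A^{-1}\big),$$

*where $\Omega:=E[\varepsilon^2zz^\top]$ and $\Omega_\chi:=E[p_0(1-p_0)\alpha_0\alpha_0^\top]$.*

This is KL's expansion, with their variance. The next statement confirms that no generality has been lost.

**Proposition 3 (KL's conditions suffice).** *The hypotheses of KL's Proposition 3.2 imply Assumptions 2–4, and hence the conclusion of Proposition 2. They also imply KL's intermediate Assumption 3.8.*

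Proposition 2 has no first-stage eigenvalue or leverage condition, no density bounds, no Hölder bound on $h_p$ for $p\ne p_0$, and no bound on the largest second-stage residual.

It also removes second-stage undersmoothing. If the spline approximation error is $O(K^{-m})$, KL require $K^{-m}=o(n^{-1/2})$, which excludes the choice $K\asymp n^{1/(2m+1)}$ that balances bias and variance. Assumption 3(ii) asks only for $K^{-m}=o(n^{-1/4})$ and admits that choice.

### 3.1 Semiparametric efficiency

Let $w(X)$ be a fixed weight with values in $[\underline w,\bar w]\subset(0,\infty)$. The weighted counterparts of the quantities above are

$$h^w_p(t):=\frac{E[wX\mid p(X)=t,D=1]}{E[w\mid p(X)=t,D=1]},\qquad v_w:=X-h^w_{p_0}(p_0),$$

$$z_w:=Dwv_w,\qquad A_w:=E[z_wv_w^\top],\qquad \alpha_w:=p_0w\lambda_0'(p_0)v_w.$$

Split the sample, without reference to the data, into folds $F_1,F_2$ with $|F_k|/n\to1/2$. On $F_k$, carry out Step 2 with the full-sample $\hat p$ and estimated weights $\hat w_k(X_i)\in[\underline w,\bar w]$. These weights may depend on all $(X_j,D_j)$, but only on the outcomes outside $F_k$. Call the result $\hat\beta_k$, and set $\hat\beta^*:=\sum_k(|F_k|/n)\hat\beta_k$.

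KL's efficient weight is $w_0:=p_0/\kappa^2$, where $\kappa^2:=E[\tilde u^2\mid X]$ and $\tilde u:=\varepsilon-p_0\lambda_0'(p_0)U$. Building on Newey and Powell (1993), they show that $V^*:=A_{w_0}^{-1}$ is the efficiency bound. We reprove that it is attained. We do not reprove the lower bound.

**Proposition 4 (Weighted estimator).** *Suppose that (2.1) and Assumptions 2–4 hold with $h^w_p,A_w,\alpha_w$ in place of $h_p,A,\alpha_0$, that Assumption 4(ii) holds on each fold, and that $\|\hat w_k-w\|_\infty=O_p(n^{-1/4})$. Then*

$$\sqrt n(\hat\beta^*-\beta_0)=A_w^{-1}\frac1{\sqrt n}\sum_{i=1}^nw(X_i)v_{w,i}\tilde u_i+o_p(1).$$

*For $w=w_0$ the limit is $N(0,V^*)$, and the hypotheses follow from those of KL's Proposition 3.4.*

## 4 Concluding remarks

The limit theory of KL's estimator rests on one estimate: the feasible partialled-out regressor is within $O_p(n^{-1/4})$ of the population one. This estimate uses the first stage only through its accuracy, its stability and the dimension of the space that contains it. The stability condition in Assumption 4(i) remains high-level, as it is in KL. Whether it can be dropped over the whole range of sieve dimensions allowed here is a question we leave open.

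## Appendix A. Proof of the identification result

*Proof of Proposition 1.* By (2.2), $c$ is orthogonal to the difference of any two support points with the same value of $p_0$. This proves (a), and gives $c_1=0$ in case (c). In case (b), $(c_1,c_2)=\ell'(p_0)(\partial_1p_0,\partial_2p_0)$ is a multiple of each of two independent vectors, so again $c_1=0$.

In both cases $0=c_1=\ell'(p_0)\partial_1p_0$ almost surely. Hence the continuous function $\ell'$ vanishes on the interval that supports $p_0(X)$. So $c^\top X$ is constant, and $c=0$ by Assumption 1(i). ∎

## Appendix B. Proofs of Propositions 2 and 3

Write $\delta:=\hat p-p_0$. The constant $C$ does not depend on $n$ and may change between occurrences. Projections and both lemmas are applied to vector-valued quantities one coordinate at a time.

### B.1 The first stage

**Lemma B.1.** *Let $\phi$ be a bounded function of $(X,D)$, let $\alpha:=E[\phi\mid X]$, and let $\Delta_\alpha$ be the $L^2$ distance of $\alpha$ from $\Psi_L$. Under the rates in Assumption 3(iii)–(iv),*

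$$\|\delta\|_n=o_p(n^{-1/4}),\qquad \langle\phi,\delta\rangle=\langle\alpha,U\rangle+o_p(n^{-1/2}).$$

*Proof.* Let $H$ be the orthogonal projection of $\mathbb R^n$ onto the sample values of $\Psi_L$. Put $M:=I-H$ and $\eta:=\phi-\alpha$. Since $\hat p=HD$, we have $\delta=HU-Mp_0$. Symmetry and idempotence give

$$\langle\phi,\delta\rangle-\langle\alpha,U\rangle=\langle H\eta,HU\rangle-\langle M\alpha,Mp_0\rangle-\langle M\alpha,U\rangle-\langle Mp_0,\eta\rangle.\tag{B.1}$$

Given $X_1,\dots,X_n$, each of $U$ and $\eta$ has independent, centred, bounded entries, and $\operatorname{tr}H\le L$. So $E\|HU\|_n^2$ and $E\|H\eta\|_n^2$ are at most $CL/n$. A least squares residual is no longer than the residual from the best $L^2$ approximant, so $E\|Mp_0\|_n^2\le\Delta_p^2$ and $E\|M\alpha\|_n^2\le\Delta_\alpha^2$. In particular, $E\|\delta\|_n^2\le CL/n+\Delta_p^2=o(n^{-1/2})$.

Apply Cauchy–Schwarz to the first two terms on the right of (B.1), and take conditional variances of the last two. The expected absolute value of (B.1) is then at most

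$$C\{L/n+\Delta_p\Delta_\alpha+(\Delta_\alpha+\Delta_p)/\sqrt n\}=o(n^{-1/2}).\qquad∎$$

### B.2 The generated regressor

We use two textbook facts.

- A random variable $Z\in[-1,1]$ satisfies $Ee^{\theta Z}\le e^{\theta EZ+\theta^2/2}$ for all real $\theta$ (Hoeffding, 1963).
- An $\epsilon$-separated subset of the unit ball of a normed space of dimension at most $L$ has at most $(1+2/\epsilon)^L$ points, by comparing volumes.

**Lemma B.2.** *Let $\mathcal C_n\subset\Psi_L$ be a nonrandom set of $[0,1]$-valued functions. Let $\mathcal G_n$ be a nonrandom linear space of Lipschitz functions on $[0,1]$, with $\dim\mathcal G_n+L\log n=O(\sqrt n)$. Let $z$ be a bounded scalar function of $(X,D)$ that vanishes when $D=0$ and satisfies*

$$\sup_{p\in\mathcal C_n}E\big\{E[z\mid D,p(X)]^2\big\}=O(n^{-1/2}).\tag{B.2}$$

*For each $q>0$ there is $C$ such that, w.p.a.1, for all $p\in\mathcal C_n$ and $g\in\mathcal G_n$,*

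$$|\langle z,g(p)\rangle|\le C\big\{n^{-1/4}\|Dg(p)\|_n+n^{-q}\operatorname{Lip}(g)\big\}.\tag{B.3}$$

*Proof.* Rescale so that $|z_i|\le1$. Fix $p\in\mathcal C_n$, and let $Q_p$ be the orthogonal projection onto $\{Dg(p):g\in\mathcal G_n\}$. Condition on $\mathcal T:=\sigma\{(D_i,p(X_i)):i\le n\}$. Then $Q_p$ is fixed, with rank $r\le\dim\mathcal G_n$, and the $z_i$ are independent with means $\mu_i:=E[z_i\mid D_i,p(X_i)]$.

Let $N:=Q_pN_0$, where $N_0\sim N(0,I_n)$ is independent of the data. By the Gaussian moment generating function and then Hoeffding's bound,

$$E\big[e^{|Q_pz|^2/4}\mid\mathcal T\big]=E\big[e^{N^\top z/\sqrt2}\mid\mathcal T\big]\le E\big[e^{N^\top\mu/\sqrt2+|N|^2/4}\mid\mathcal T\big]=2^{r/2}e^{|Q_p\mu|^2/2}.$$

The last equality applies $Ee^{tZ+Z^2/4}=\sqrt2\,e^{t^2}$, for standard normal $Z$, in an orthonormal basis of the range of $Q_p$. Now $|Q_p\mu|\le|\mu|$, the $\mu_i$ are i.i.d., and $e^{t/2}\le1+t$ on $[0,1]$. Hence (B.2) gives, uniformly in $p\in\mathcal C_n$,

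$$Ee^{|Q_pz|^2/4}\le2^{\dim\mathcal G_n/2}(1+E\mu_1^2)^n\le e^{C\sqrt n}.$$

Let $\mathcal N$ be a maximal $n^{-q}$-separated subset of $\mathcal C_n$ in the supremum norm. It has at most $(1+2n^q)^L\le e^{C\sqrt n}$ elements. By Markov's inequality and a union bound, for a large enough $C$ we have w.p.a.1

$$\max_{\bar p\in\mathcal N}|Q_{\bar p}z|^2\le C\sqrt n,\quad\text{so that}\quad\max_{\bar p\in\mathcal N}\|Q_{\bar p}z\|_n\le Cn^{-1/4}.$$

On this event, since $z=Dz$, every $\bar p\in\mathcal N$ and $g\in\mathcal G_n$ satisfy

$$|\langle z,g(\bar p)\rangle|=|\langle Q_{\bar p}z,Dg(\bar p)\rangle|\le Cn^{-1/4}\|Dg(\bar p)\|_n.$$

Any $p\in\mathcal C_n$ is within $n^{-q}$ of some $\bar p\in\mathcal N$. Replacing $\bar p$ by $p$ moves each entry of $g(\bar p)$ by at most $n^{-q}\operatorname{Lip}(g)$, which gives (B.3). ∎

### B.3 Completion of the proof of Proposition 2

By the definition of $h_p$,

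$$E[z\mid D,p(X)]=E\big[D\{h_p(p)-h_0(p_0)\}\mid D,p(X)\big].$$

So Assumption 4(i) and Jensen's inequality give (B.2) for each coordinate of $z$. Apply Lemma B.2 with $\mathcal G_n:=\mathcal S_K+\mathbb R\lambda_0$ and $q:=a+1$. We work on the event where (B.3) and the two statements of Assumption 4 hold. This event depends only on the $(X_i,D_i)$, and its probability tends to one.

Let $\hat Q$ be the orthogonal projection onto $\{Dg(\hat p):g\in\mathcal S_K\}$. Put $\hat z:=(I-\hat Q)DX$ and $\hat A:=n^{-1}\sum_i\hat z_i\hat z_i^\top$.

*Step 1: the partialled-out regressor.* We show that

$$\|\hat z-z\|_n=O_p(n^{-1/4}).\tag{B.4}$$

Since $DX=z+Dh_0(p_0)$,

$$\hat z-z=(I-\hat Q)D\{h_0(p_0)-s_h(\hat p)\}-\hat Qz.$$

The first term has norm at most $C\|\delta\|_n+C\|h_0-s_h\|_\infty=o_p(n^{-1/4})$. For the second, take one coordinate of $z$ and write $\hat Qz=Dg(\hat p)$ with $g\in\mathcal S_K$. By (B.3) and Assumption 4(ii),

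$$\|\hat Qz\|_n^2=\langle z,g(\hat p)\rangle\le C(n^{-1/4}+n^{-1})\|\hat Qz\|_n.$$

This proves (B.4). With the law of large numbers, it also gives $\hat A\to_pA$.

*Step 2: replacing $\hat z$ by $z$.* The vector $\hat z$ vanishes outside the selected sample and is orthogonal to $s_\lambda(\hat p)$. The normal equations therefore give

$$\hat A(\hat\beta-\beta_0)=\langle\hat z,\varepsilon\rangle+\langle\hat z,\lambda_0(p_0)-s_\lambda(\hat p)\rangle=\langle\hat z,\varepsilon+f_1+f_2+f_3\rangle,\tag{B.5}$$

where

$$f_1:=-\lambda_0'(p_0)\delta,\qquad f_2:=\lambda_0(p_0)-\lambda_0(\hat p)+\lambda_0'(p_0)\delta,\qquad f_3:=(\lambda_0-s_\lambda)(\hat p).$$

Each $f_j$ has $\|f_j\|_n=o_p(n^{-1/4})$, by Lemma B.1 and Assumption 3(i)–(ii). So $\langle\hat z-z,f_j\rangle=o_p(n^{-1/2})$ by (B.4) and Cauchy–Schwarz.

Given all $(X_i,D_i)$, the term $\langle\hat z-z,\varepsilon\rangle$ has mean zero and second moment at most $C\|\hat z-z\|_n^2/n$. It too is $o_p(n^{-1/2})$.

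*Step 3: the three remaining terms.* Lemma B.1 with $\phi=z\lambda_0'(p_0)$, for which $E[\phi\mid X]=\alpha_0$, gives

$$\langle z,f_1\rangle=-\langle\alpha_0,U\rangle+o_p(n^{-1/2}).$$

Since $\lambda_0'$ is Lipschitz and $z$ is bounded,

$$|\langle z,f_2\rangle|\le C\|\delta\|_n^2=o_p(n^{-1/2}).$$

Finally, $\lambda_0-s_\lambda$ belongs to $\mathcal G_n$. Its Lipschitz constant is at most $C+n^a\|s_\lambda\|_\infty\le Cn^a$ by Assumption 4(ii). So (B.3) gives

$$|\langle z,f_3\rangle|\le Cn^{-1/4}\|\lambda_0-s_\lambda\|_\infty+Cn^{-1}=o(n^{-1/2}).$$

Substituting into (B.5),

$$\hat A(\hat\beta-\beta_0)=\langle z,\varepsilon\rangle-\langle\alpha_0,U\rangle+o_p(n^{-1/2}).$$

The summands $z_i\varepsilon_i-\alpha_0(X_i)U_i$ are i.i.d., centred and square integrable. Their two parts are uncorrelated because $E[\varepsilon\mid X,D]=0$, so their variance is $\Omega+\Omega_\chi$. The central limit theorem and $\hat A\to_pA$ finish the proof. ∎

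### B.4 Proof of Proposition 3

This proof only matches hypotheses. Assumption numbers of the form 3.$k$ refer to KL, and we state the content of each one used.

*Assumption 2* consists of 3.1(i)–(ii), 3.3 and 3.4(i): i.i.d. data, compact support, bounded conditional variance and positive definite $A$.

*Assumption 3(iv)* follows from 3.9(iv), which says $(K+L)\log n=o(\sqrt n)$.

*Assumption 3(i)–(ii).* By 3.2(i), $\lambda_0'$ is Lipschitz. By 3.2(i) and 3.7(i), $\lambda_0$ and $h_0$ are Hölder of order $m$. We extend $h_0$ from the interval supporting $p_0(X)$ to $[0,1]$ by its Taylor polynomials at the endpoints. Condition 3.9(iii) says $\sqrt nK^{-m}\to0$. Together with $K=o(\sqrt n)$ this forces $m>1$, so $h_0$ is Lipschitz. By 3.2(ii), both functions have uniform spline approximation error $O(K^{-m})=o(n^{-1/2})$.

*Assumption 3(iii).* Conditions 3.5(ii)–(iii) give $\Delta_\alpha\to0$, $\sqrt n\Delta_p\Delta_\alpha\to0$ and $\|\hat p-p_0\|_{L^2}=o_p(n^{-1/4})$. The nonrandom number $\Delta_p$ is at most $\|\hat p-p_0\|_{L^2}$, so it is $o(n^{-1/4})$.

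*Assumption 4(i).* By 3.6(ii) and 3.7(ii), there is a nonrandom class $\mathcal P_n$ that contains $\hat p$ w.p.a.1 and on which
$$E|h_p(p)-h_0(p_0)|^2\le C\|p-p_0\|_{L^2}^2.$$
Take
$$\mathcal C_n:=\{p\in\mathcal P_n\cap\Psi_L:\ 0\le p\le1,\ \|p-p_0\|_{L^2}\le n^{-1/4}\}.$$
KL assume that $p_0$ is bounded away from 0 and 1, and 3.5(ii) includes $\|\hat p-p_0\|_\infty=o_p(1)$. With the $L^2$ rate above, $\hat p\in\mathcal C_n$ w.p.a.1.

*Assumption 4(ii).* Let $b_K$ be KL's spline basis, $\xi:=\sup_t|b_K(t)|$, and
$$\hat G:=n^{-1}\sum_iD_ib_K(\hat p_i)b_K(\hat p_i)^\top.$$
By 3.9(ii), $\xi^2K/n\to0$. By 3.9(v), the smallest eigenvalue of $\hat G$ is bounded away from zero w.p.a.1.

Like KL, we take the knots to be quasi-uniform. They use this convention through the inverse inequality $\operatorname{Lip}(g)\le CK\|g\|_\infty$, which is all we need from it. That inequality holds because a cubic on an interval of length $t$ satisfies $\|g'\|_\infty\le18\|g\|_\infty/t$, by Markov's polynomial inequality. Hence w.p.a.1 every $g=b_K^\top\gamma$ satisfies

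$$\operatorname{Lip}(g)\le CK\xi|\gamma|\le CK\xi\|Dg(\hat p)\|_n\le n\|Dg(\hat p)\|_n.\tag{B.6}$$

*KL's Assumption 3.8* lists estimates that were obtained in Section B.3. Part (i) holds because $\alpha_0$ is bounded and $A$ is nonsingular. Parts (ii) and (iii) are our results for $\langle\hat z,f_1\rangle$ and $\langle\hat z,f_2\rangle$. Part (iv) consists of $\hat A\to_pA$ and our bounds on $\langle\hat z-z,\varepsilon\rangle$ and $\langle\hat z,f_3\rangle$. Its remaining empirical-projection term is the inner product of $\hat z$ with a spline in $\hat p$, which is zero. ∎

## Appendix C. Proof of Proposition 4

Fix a fold $F$, with indicator vector $J$, share $\tau:=|F|/n$, weights $\hat w$ and estimator $\hat\beta_F$. Write $v,z,h_0$ for $v_w,z_w,h^w_{p_0}$.

*A sampling bound.* For exchangeable random vectors $y_1,\dots,y_n$ of any dimension,

$$\Big|\frac1n\sum_i(J_i-\tau)y_i\Big|=O_p\big(n^{-1/2}\|y\|_n\big).\tag{C.1}$$

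Indeed, exchangeability lets us replace $F$ by a uniformly random subset of the same size, independent of $y$. Given $y$, the variance formula for sampling without replacement bounds the second moment of the left side by $\tau(1-\tau)\|y\|_n^2/(n-1)$.

*Step 1.* We have
$$E[z\mid D,p(X)]=E\big[Dw\{h_p^w(p)-h_0(p_0)\}\mid D,p(X)\big],$$
so (B.2) holds. Lemma B.2 applied to the observations in $F$ gives (B.3) with $Jz$ and $JD$ in place of $z$ and $D$. We use the same $\mathcal G_n$ and $q$ as before.

Put $R:=(JD\hat w)^{1/2}$, let $\hat Q$ project onto $\{Rg(\hat p):g\in\mathcal S_K\}$, and let $\hat u:=(I-\hat Q)RX$. Then

$$\hat u-Rv=(I-\hat Q)R\{h_0(p_0)-s_h(\hat p)\}-\hat QRv.$$

The first term has norm $o_p(n^{-1/4})$, since $R$ is bounded. For one coordinate of the second, write $\hat QRv=Rg(\hat p)$. By (B.3), Assumption 4(ii) on the fold, and $\hat w\ge\underline w$,

$$\|Rg(\hat p)\|_n^2=\langle Jz,g(\hat p)\rangle+\langle JD(\hat w-w)v,g(\hat p)\rangle\le C\big(n^{-1/4}+\|\hat w-w\|_\infty\big)\|Rg(\hat p)\|_n.$$

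So $\|\hat u-Rv\|_n=O_p(n^{-1/4})$. With $\hat z:=R\hat u$ and $\hat A:=n^{-1}\sum_i\hat u_i\hat u_i^\top$, it follows that

$$\|\hat z-Jz\|_n=O_p(n^{-1/4}),\qquad \hat A=\tau A_w+o_p(1).$$

*Step 2.* The weighted normal equations give (B.5) for $\hat\beta_F$. Cauchy–Schwarz again gives $\langle\hat z-Jz,f_j\rangle=o_p(n^{-1/2})$.

Now condition on all $(X_i,D_i)$ and the outcomes outside $F$. The vector $\hat z-Jz$ is then fixed and supported on $F$, and the $\varepsilon_i$ with $i\in F$ are independent and centred. Hence $\langle\hat z-Jz,\varepsilon\rangle=o_p(n^{-1/2})$.

*Step 3.* The terms $\langle Jz,f_2\rangle$ and $\langle Jz,f_3\rangle$ obey the same two bounds as in Section B.3. Let $\phi:=z\lambda_0'(p_0)$. The vectors $\phi_i\delta_i$ are exchangeable, because the first stage treats the observations symmetrically. By (C.1) and Lemma B.1,

$$\langle Jz,f_1\rangle=-\tau\langle\phi,\delta\rangle+o_p(n^{-1/2})=-\tau\langle\alpha_w,U\rangle+o_p(n^{-1/2}).$$

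Therefore

$$\tau(\hat\beta_F-\beta_0)=A_w^{-1}\{\langle Jz,\varepsilon\rangle-\tau\langle\alpha_w,U\rangle\}+o_p(n^{-1/2}).$$

Adding the two folds and using $z\varepsilon-\alpha_wU=wv\tilde u$ gives the expansion. At $w=w_0$, the variance of $wv\tilde u$ is $E[w_0^2\kappa^2vv^\top]=E[p_0w_0vv^\top]=A_{w_0}$. The limiting variance is thus $A_{w_0}^{-1}=V^*$.

*KL's hypotheses.* Their Assumption 3.10 supplies nonsingularity of $A_{w_0}$, the bounds and rate for the weights, and the $w_0$-weighted versions of the conditions used in Section B.4. It remains to check Assumption 4(ii) on a fold.

On the event in their Assumption 3.9(v), set
$$y_i:=D_i\hat G^{-1/2}b_K(\hat p_i)b_K(\hat p_i)^\top\hat G^{-1/2},$$
and set $y_i:=0$ off it. These matrices are exchangeable. On that event they average to $I_K$, and in Frobenius norm $\|y\|_n^2\le C\xi^2K=o(n)$. By (C.1), $n^{-1}\sum_iJ_iy_i=\tau I_K+o_p(1)$. So the Gram matrix of the fold is at least $\hat G/4$ w.p.a.1, and (B.6) holds with $JD$ in place of $D$. ∎
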